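# Mean proximal iterations with vanishing steps: an exact convergence criterion for tapered averages

Claude

*Autonomous unpublished manuscript*

We determine the step sizes $(\gamma_n)$ for which the mean proximal algorithm of Combettes and Pennanen converges weakly to a zero of every maximal monotone operator that has one. The steps are arbitrary. The averaging weights $(a_k)$ are assumed to be stationary and tapered, which means that $k^qa_k$ is nonincreasing up to a constant factor for some $q>2$. The criterion is the divergence of an explicit series. It coincides with the Brézis–Lions condition $\sum\gamma_n^2=+\infty$ if the weights have a finite second moment, and it is strictly weaker otherwise. For $a_k\asymp k^{-1-p}$ with $1<p<2$ and nonincreasing steps, it reads $\sum\gamma_n^p=+\infty$. When the series converges, the iterates shadow the continuous flow.

## 1. INTRODUCTION

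Let $M$ be a maximal monotone operator on a real Hilbert space $\mathcal H$ such that $S=M^{-1}0\neq\varnothing$, and write $J_\gamma=(\mathrm{Id}+\gamma M)^{-1}$. By a theorem of Rockafellar [16], the proximal iterates

$$(\forall n\in\mathbb N)\quad x_{n+1}=J_{\gamma_n}x_n,\quad\text{where }\gamma_n>0,\tag{1}$$

converge weakly to a point in $S$ when $\inf\gamma_n>0$. Brézis and Lions [3] relaxed this requirement to

$$\sum_{n\ge0}\gamma_n^2=+\infty,\tag{2}$$

which is still the hypothesis in recent work such as [7, Thm. 3.1]. It cannot be relaxed further. If $\mathcal H=\mathbb C$ and $Mx=\mathrm ix$, then $|x_{n+1}|^2=|x_n|^2/(1+\gamma_n^2)$, so that, for steps in $\ell^2\setminus\ell^1$, the orbit winds around the solution forever at a positive distance. For such steps, (1) follows the flow of $-M$, and in general only its ergodic means converge [14, 15].

Building on Mann's mean value method [12], Combettes and Pennanen [8] introduced the mean proximal algorithm

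$$(\forall n\in\mathbb N)\quad x_{n+1}=\overline x_n+\lambda_n\big(J_{\gamma_n}\overline x_n+e_n-\overline x_n\big),\tag{3}$$

in which $\overline x_n=\sum_{j=0}^n\alpha_{n,j}x_j$ is a convex combination of the past iterates and

$$(\lambda_n)_{n\ge0}\text{ lies in }[\delta,2-\delta]\text{ for some }\delta\in\,]0,1[,\qquad\sum_{n\ge0}\|e_n\|<+\infty.\tag{4}$$

They proved weak convergence when $\inf\gamma_n>0$ and the matrix $A=[\alpha_{n,j}]$ is concentrating, a property recalled in Lemma 2.2 [8, Coro. 4.6]. Their framework was extended to affine combinations in [6], and moving averages for linear maps are studied in [10].

One motivation given in [8] is that averaging should counteract spiralling. However, when $\inf\gamma_n>0$, the method (1) converges without any help. We therefore ask whether the averaging in (3) can restore convergence when spiralling destroys it, and for which steps. We have not found this question in the literature.

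We answer it for stationary means

$$(\forall n\in\mathbb N)\quad\overline x_n=\sum_{k\ge1}a_kx_{n+1-k},\quad\text{where }x_j=x_0\text{ for }j<0,\tag{5}$$

whose weights $a_k\ge0$ have sum $1$ and satisfy

$$(\exists\,q>2)(\exists\,\kappa>0)(\forall k\ge j\ge1)\quad k^qa_k\le\kappa\,j^qa_j.\tag{6}$$

This covers the finite windows with strictly positive weights and the geometric weights of [8, Sec. 2], as well as power laws. With the convention $\gamma_j=0$ for $j<0$, set

$$W(\gamma)=\sum_{n\ge0}\sum_{k\ge1}a_k\min\{1,\ \gamma_{n+1-k}+\cdots+\gamma_n\}^2.\tag{7}$$

We show that, under (4)–(6), *Algorithm (3) converges weakly to a zero for every maximal monotone operator that has one if and only if $W(\gamma)=+\infty$* (Theorem 4.1). No regularity of the steps is needed. The conclusion concerns the iterates themselves, and the weights do not depend on the steps or on $M$.

Within the class (6), averaging thus enlarges the set of admissible steps exactly when $\sum k^2a_k=+\infty$. Finite windows and geometric weights gain nothing. In contrast, power laws replace the exponent $2$ in (2) by any prescribed $p\in\,]1,2[$ when the steps are nonincreasing. Square-summable steps then become admissible, and this also makes explicit steps convergent for monotone operators of linear growth.

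The proof of [3] uses the fact that $\|x_{n+1}-x_n\|/\gamma_n$ decreases, which is not available for (3). Instead, we show that on any stretch of indices where the residual stays large, the corresponding part of (7) is bounded by the tail of a convergent series. On such a stretch the iterates must follow a trajectory of the flow, and the speed of a trajectory cannot increase. That heavy-tailed averages have a regularizing effect is known for the powers of a linear operator [9].

Section 2 establishes two inequalities for the matrices under study and evaluates (7) in examples. Section 3 proves a dichotomy between convergence and shadowing for a general class of iterations. Section 4 applies it to proximal and forward–backward algorithms, and shows that the criterion can fail when $q=2$.

## 2. TAPERED AVERAGING MATRICES

The matrix $A$ associated with (5) has entries $\alpha_{n,0}=\sum_{k>n}a_k$ and $\alpha_{n,j}=a_{n+1-j}$ for $1\le j\le n$.

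**Definition 2.1.** *$A$ is* tapered *if (6) holds.*

For a tapered matrix, $a_1>0$ and $\mu=\sum_{k\ge1}ka_k\in[1,+\infty[$. Henceforth, $C$ denotes constants that depend only on $(a_k)_{k\ge1}$. Any sequence $f=(f_n)_{n\ge0}$ to be averaged is extended by $f_n=f_0$ for $n<0$. Set

$$b_i=\sum_{k>i}a_k\quad\text{and}\quad\widetilde f_n=\sum_{i\ge0}b_if_{n-i}.$$

Then $b_0=1$, $\sum_{i\ge0}b_i=\mu$, and, since $b_i-b_{i+1}=a_{i+1}$,

$$(\forall n\in\mathbb N)\quad\widetilde f_{n+1}-\widetilde f_n=f_{n+1}-\overline f_n.\tag{8}$$

We write $I_{n,k}=\{j\in\mathbb N\mid n-k<j\le n\}$ and, for a sequence $\gamma$ in $\mathbb R_+$, $\gamma(I)=\sum_{j\in I}\gamma_j$. Each index lies in $k$ of the windows $(I_{n,k})_{n\ge0}$, so that

$$\sum_{n\ge0}\sum_{k\ge1}a_k\,\gamma(I_{n,k})=\mu\sum_{j\ge0}\gamma_j.\tag{9}$$

The function $W$ is nondecreasing in each $\gamma_j$, and $W(c\gamma)\le\max\{1,c^2\}W(\gamma)$ for $c>0$.

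**Lemma 2.2.** *Suppose that $a_1>0$ and $\mu<+\infty$. Let $(\xi_n)_{n\ge0}$ be a sequence in $\mathbb R_+$ such that $\xi_{n+1}\le\overline\xi_n+\varepsilon_n$ for every $n$, where $(\varepsilon_n)_{n\ge0}\in\ell^1_+$. Then $(\xi_n)_{n\ge0}$ converges, i.e., $A$ is concentrating. Moreover, $(\xi_{n+1}-\overline\xi_n)_{n\ge0}\in\ell^1$.*

*Proof.* Set $\chi_n=\xi_{n+1}-\overline\xi_n\le\varepsilon_n$. By (8), the partial sums of $\sum\chi_n$ are at least $-\widetilde\xi_0$. Hence $(\chi_n)_{n\ge0}\in\ell^1$. Define $r_0=1$ and $r_n=\sum_{k=1}^na_kr_{n-k}$. By induction,

$$\xi_n=\xi_0+\sum_{j=0}^{n-1}r_{n-1-j}\chi_j.$$

Since $a_1>0$, the renewal theorem [11] gives $r_n\to1/\mu$, and we conclude by dominated convergence. ∎

For a sequence $f$ in $\mathcal H$, define

$$\begin{gathered}\Delta_k(f)^2=\sum_{n\in\mathbb Z}\|f_n-f_{n-k}\|^2,\qquad\Omega_k(f)^2=\sum_{n\in\mathbb Z}\max_{0\le i\le k}\|f_n-f_{n-i}\|^2,\\ \mathcal E(f)=\sum_{k\ge1}a_k\Delta_k(f)^2.\end{gathered}\tag{10}$$

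Item (i) below is a discrete weighted form of the reverse oscillation inequality of [13]. Item (ii) is a variant of Young's estimate for Stieltjes integrals [17].

**Lemma 2.3.** *Suppose that $A$ is tapered and that $\mathcal E(f)$ and $\mathcal E(g)$ are finite. Then:*

(i) $\sum_{k\ge1}a_k\Omega_k(f)^2\le C\,\mathcal E(f)$.

(ii) *If $g$ is eventually constant,*
$$\Big|\sum_{n\ge0}\langle g_{n+1}-g_n\mid\mu f_n-\widetilde f_n\rangle\Big|\le C\sqrt{\mathcal E(f)\mathcal E(g)}.$$

*Proof.* For $j\in\mathbb N$, set $\beta_j=2^{j(1-q)}\sup_{k\ge2^j}k^qa_k$. Then

$$\beta_{j+1}\le2^{1-q}\beta_j,\qquad\sum_{2^j\le k<2^{j+1}}a_k\le\beta_j,\qquad\beta_j\le\kappa2^ja_k\ \text{ for }1\le k\le2^j,\tag{11}$$

where the last inequality comes from (6).

For $j\ge1$, let $K_j$ be the set of integers in $[2^j/4,\,3\cdot2^j/4]$. It has at least $2^{j-1}$ elements and is invariant under $k\mapsto2^j-k$. Averaging $\Delta_{2^j}^2\le2\Delta_k^2+2\Delta_{2^j-k}^2$ over $k\in K_j$ gives

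$$\beta_j\Delta_{2^j}(f)^2\le8\kappa\sum_{k\in K_j}a_k\Delta_k(f)^2.$$

Each $k$ lies in at most two of the sets $K_j$, and $\beta_0\le\kappa a_1$. Therefore

$$\sum_{j\ge0}\beta_j\Delta_{2^j}(f)^2\le17\kappa\,\mathcal E(f).\tag{12}$$

Now fix $\vartheta\in\,]2,2^{q-1}[$. If two sequences in $\mathbb R_+$ satisfy $F_{j+1}\le\vartheta F_j+G_j$, then

$$\sum_{j\ge0}\beta_j(F_j+F_{j+1})\le C\Big(F_0+\sum_{j\ge0}\beta_jG_j\Big).\tag{13}$$

Indeed, $\beta_{j+1}F_{j+1}\le2^{1-q}\vartheta\,\beta_jF_j+\beta_jG_j$ with $2^{1-q}\vartheta<1$. This bounds the partial sums of $\sum\beta_jF_j$, and the recursion then bounds $\sum\beta_jF_{j+1}$.

(i): Set $o_k(n)=\max_{0\le i\le k}\|f_n-f_{n-i}\|$. Then

$$o_{2k}(n)\le\|f_n-f_{n-k}\|+\big(o_k(n)^2+o_k(n-k)^2\big)^{1/2}.$$

Hence $\Omega_{2k}\le\Delta_k+\sqrt2\,\Omega_k$ and, in turn, $\Omega_{2k}^2\le\vartheta\,\Omega_k^2+C\Delta_k^2$. Since $\Omega_1(f)^2\le\mathcal E(f)/a_1$, (12) and (13) yield

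$$\sum_{j\ge0}\beta_j\big(\Omega_{2^j}(f)^2+\Omega_{2^{j+1}}(f)^2\big)\le C\,\mathcal E(f).\tag{14}$$

As $\Omega_k$ is nondecreasing in $k$, the claim follows from (11).

(ii): Set $B_k=\sum_n\langle g_{n+1}-g_n\mid\sum_{i=0}^{k-1}(f_n-f_{n-i})\rangle$. The sum to be estimated is $\sum_ka_kB_k$. We have $B_1=0$ and

$$\begin{aligned}B_{k+l}-B_k-B_l&=\sum_{n\in\mathbb Z}\sum_{i=0}^{l-1}\langle g_{n+1}-g_n\mid f_{n-i}-f_{n-i-k}\rangle\\&=\sum_{m\in\mathbb Z}\langle g_{m+l}-g_m\mid f_m-f_{m-k}\rangle,\end{aligned}$$

whose modulus is at most $\Delta_l(g)\Delta_k(f)$. Thus $F_j=\max_{k\le2^j}|B_k|$ satisfies $F_0=0$ and $F_{j+1}\le2F_j+\Omega_{2^j}(f)\Omega_{2^j}(g)$. By (11) and (13),

$$\sum_{k\ge1}a_k|B_k|\le\sum_{j\ge0}\beta_jF_{j+1}\le C\sum_{j\ge0}\beta_j\Omega_{2^j}(f)\Omega_{2^j}(g).$$

We conclude by Cauchy–Schwarz and (14). ∎

In the following examples, $A$ is tapered.

**Example 2.4.** *Set $\psi(t)=\sum_{k\ge1}a_k\min\{1,kt\}^2$. If $(\gamma_n)_{n\ge0}$ is nonincreasing, then $W(\gamma)=+\infty$ if and only if $\sum_{n\ge0}\psi(\gamma_n)=+\infty$.*

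*Proof.* For $n\ge k-1$, we have $k\gamma_n\le\gamma(I_{n,k})\le k\gamma_{n+1-k}$. The terms with $n<k-1$ contribute at most $\mu$ to either series. ∎

**Example 2.5.** *Condition (2) implies $W(\gamma)=+\infty$. The converse holds for all step sequences if and only if $\sum_{k\ge1}k^2a_k<+\infty$.*

*Proof.* Since $n\in I_{n,k}$ and $\gamma(I_{n,k})^2\le k\sum_{j\in I_{n,k}}\gamma_j^2$,

$$\sum_{n\ge0}\min\{1,\gamma_n\}^2\le W(\gamma)\le\sum_{k\ge1}k^2a_k\sum_{n\ge0}\gamma_n^2.$$

Now suppose that $\sum k^2a_k=+\infty$. Then $\psi(t)/t^2\to+\infty$ as $t\downarrow0$. Choose $t_j\downarrow0$ such that $t_j^2\le2^{-j}$ and $\psi(t_j)\ge2^jt_j^2$, and let $\gamma$ take the value $t_j$ for $\lceil2^{-j}t_j^{-2}\rceil$ consecutive indices. Then $\sum\gamma_n^2<+\infty$, whereas $W(\gamma)=+\infty$ by Example 2.4. ∎

**Example 2.6.** *Suppose that $a_k\asymp k^{-1-p}$ with $1<p<2$ and that $(\gamma_n)_{n\ge0}$ is nonincreasing. Then $W(\gamma)=+\infty$ if and only if $\sum_{n\ge0}\gamma_n^p=+\infty$.*

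*Proof.* Here (6) holds with $q=1+p$. Splitting the sum at $k=1/t$ gives $\psi(t)\asymp t^p$ on $]0,1]$, and Example 2.4 applies. ∎

In particular, for each $s\in[0,1[$, some tapered matrix makes $W$ infinite for the steps $\gamma_n=(n+1)^{-s}$. None does so for $s=1$, because $\sum_{n\ge1}\psi(1/n)\le2\mu$.

## 3. CONVERGENCE ANALYSIS

Throughout this section, $A$ is tapered and the following condition is in force.

**Condition 3.1.** *$M$ is maximal monotone and $S=M^{-1}0\ne\varnothing$. The sequences $(x_n)_{n\ge0}$ in $\mathcal H$, $(z_n)_{n\ge0}$ in $\operatorname{dom}M$, and $h=(h_n)_{n\ge0}$ in $]0,+\infty[$ satisfy*

$$\sum_{n\ge0}\big(\|x_{n+1}-\overline x_n\|^2+\|z_n-\overline x_n\|^2\big)<+\infty.\tag{15}$$

*For every bounded set $B$, there exists $(\varepsilon_n)_{n\ge0}\in\ell^1_+$ such that, for all $n\in\mathbb N$, $y\in B$, and $v\in My$,*

$$\|x_{n+1}-y\|^2\le\|\overline x_n-y\|^2-2h_n\langle z_n-y\mid v\rangle+\varepsilon_n.\tag{16}$$

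After a translation, we may assume that $0\in S$. Let $M^0y$ denote the element of least norm in $My$. For every $\tau>0$, the operators $J_\tau$ and $\mathrm{Id}-J_\tau$ are nonexpansive and vanish at $0$, and $\|y-J_\tau y\|\le\tau\|M^0y\|$ on $\operatorname{dom}M$.

We shall use the following facts from [2, Thm. 3.1]. Each point of $\operatorname{dom}M$ is the initial value of a Lipschitz function $w\colon[0,+\infty[\,\to\operatorname{dom}M$ such that $w'=-M^0w$ almost everywhere. Moreover, $\|w(\cdot)\|$ and $\|M^0w(\cdot)\|$ are nonincreasing. We call such a function a *trajectory*, and we set

$$t_n=\frac1\mu\sum_{j=0}^{n-1}h_j.$$

Define $\sigma_n^2=\sum_{k\ge1}a_k\|x_{n+1-k}-\overline x_n\|^2$ and

$$V_n(y)=\sum_{i\ge0}b_i\|x_{n-i}-y\|^2=V_n(0)-2\langle\widetilde x_n\mid y\rangle+\mu\|y\|^2.\tag{17}$$

For any sequence $x=(x_n)_{n\ge0}$, (8) and the variance identity give

$$V_{n+1}(y)-V_n(y)=\|x_{n+1}-y\|^2-\|\overline x_n-y\|^2-\sigma_n^2\tag{18}$$

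and

$$\mathcal E(x)=\sum_{n\ge0}\big(\sigma_n^2+\|x_{n+1}-\overline x_n\|^2\big).\tag{19}$$

Thus (16) reads

$$V_{n+1}(y)-V_n(y)\le-2h_n\langle z_n-y\mid v\rangle-\sigma_n^2+\varepsilon_n.\tag{20}$$

**Lemma 3.2.** *For every $y\in S$, $(\|x_n-y\|)_{n\ge0}$ converges. Moreover, $(V_{n+1}(0)-V_n(0))_{n\ge0}\in\ell^1$, $\mathcal E(x)<+\infty$, and $V_n(x_n)\to0$.*

*Proof.* Take $y\in S$ and $v=0$ in (20). Lemma 2.2, applied to $\xi_n=\|x_n-y\|^2$, gives the first two assertions. Summing (20) gives $\sum\sigma_n^2<+\infty$, whence $\mathcal E(x)<+\infty$ by (15) and (19). Since $a_1>0$, it follows that $x_{n+1}-x_n\to0$. As $x$ is bounded, $V_n(x_n)\to0$ by dominated convergence. ∎

From now on, fix $R>0$ such that $\sup\|x_n\|\le R$, and let $(\varepsilon_n)_{n\ge0}$ correspond in (16) to the closed ball of radius $R$ centered at $0$. Set

$$\Lambda^2=\mathcal E(x)+\sum_{n\ge0}\|z_n-\overline x_n\|^2.$$

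By (19) and the inequality $a_1\Delta_1(x)^2\le\mathcal E(x)$, the sequences $(x_{n+1}-\overline x_n)$, $(z_n-x_{n+1})$, and $(z_n-x_n)$ have $\ell^2$ norms at most $C\Lambda$.

The first estimate says that a large residual is costly. Its right-hand side does not depend on $\tau$.

**Lemma 3.3.** *There exist numbers $\zeta_{n,k}\ge0$ such that $\sum_{n\ge0}\sum_{k\ge1}a_k\zeta_{n,k}^2<+\infty$ and, for all $\tau>0$, $n\in\mathbb N$, $k\ge1$, and $j\in I_{n,k}$,*

$$\min\{1,h(I_{n,k})/\tau\}\,\|x_{j+1}-J_\tau x_{j+1}\|^2\le\zeta_{n,k}.\tag{21}$$

*Proof.* Set $\chi_i=\varepsilon_i+|V_{i+1}(0)-V_i(0)|$, so that $\chi\in\ell^1_+$, and define

$$\begin{aligned}c_{n,k}&=2\max_{0\le i\le k}\|x_{n+1}-x_{n+1-i}\|+\Big(\sum_{i\in I_{n,k}}\|z_i-x_{i+1}\|^2\Big)^{1/2},\\ d_{n,k}&=\chi(I_{n,k})+2R\,\|\widetilde x_{n+1}-\widetilde x_{n+1-k}\|.\end{aligned}$$

Each of these four terms is square summable over $(n,k)$ with the weights $a_k$. For the first, this is Lemma 2.3(i). For the second, it follows from (9). The third is bounded, and summable by (9). For the fourth, Minkowski's inequality gives $\Delta_k(\widetilde x)\le\mu\Delta_k(x)$.

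Now set $y=J_\tau x_{j+1}$, $u=x_{j+1}-y$, and $s=h(I_{n,k})/\tau$. Then $u/\tau\in My$, $\|y\|\le R$, and $\|u\|\le R$. For $i\in I_{n,k}$, we have $\|z_i-x_{j+1}\|\le c_{n,k}$ and therefore

$$\langle z_i-y\mid u\rangle\ge\|u\|^2-Rc_{n,k}.$$

Summing (20) over $I_{n,k}$ with $v=u/\tau$ and using (17), we obtain

$$2s\big(\|u\|^2-Rc_{n,k}\big)\le V_{n+1-k}(y)-V_{n+1}(y)+\varepsilon(I_{n,k})\le d_{n,k}.$$

Multiplication by $\min\{1,1/s\}/2$ gives (21) with $\zeta_{n,k}=Rc_{n,k}+d_{n,k}/2$. ∎

The second estimate compares the iterates with a trajectory over a stretch of any length.

**Lemma 3.4.** *Let $\tau>0$, let $0\le l\le N$, and let $w$ be a trajectory such that $\|w(0)\|\le R$ and $\|M^0w(0)\|\le R/\tau$. Then*

$$\|x_N-w(t_N-t_l)\|^2\le V_l(w(0))+\sum_{n\ge l}\varepsilon_n+CR\Lambda\sqrt{W\big(\tau^{-1}h1_{[l,N[}\big)}.\tag{22}$$

*Proof.* Set $h'=\tau^{-1}h1_{[l,N[}$ and $y(t)=w(t-t_l)$. Put $y_n=y(t_n)$ for $l\le n\le N$, $y_n=y_l$ for $n<l$, and $y_n=y_N$ for $n>N$. The function $y$ is bounded by $R$ and $(R/\tau)$-Lipschitz. Since $\mu\ge1$,

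$$\|y_{n+1}-y_{n+1-k}\|\le2R\min\{1,h'(I_{n,k})\}.$$

Likewise, for $l\le n<N$, the oscillation of $y$ on $[t_n,t_{n+1}]$ is at most $\theta_n=2R\min\{1,h'_n\}$. Consequently,

$$\mathcal E\big((y_n)_{n\ge0}\big)\le4R^2W(h')\quad\text{and}\quad\sum_{n=l}^{N-1}\theta_n^2\le4R^2W(h').\tag{23}$$

Fix $n\in[l,N[$. For almost every $t\in[t_n,t_{n+1}]$, (20) gives

$$V_{n+1}(y(t))-V_n(y(t))\le2h_n\langle z_n-y(t)\mid y'(t)\rangle+\varepsilon_n.$$

By (18), $V_{n+1}-V_n$ is affine, with gradient $-2(x_{n+1}-\overline x_n)$. Averaging over $[t_n,t_{n+1}]$, whose length is $h_n/\mu$, we get

$$\begin{aligned}V_{n+1}(y_{n+1})-V_n(y_{n+1})\le{}&2\mu\langle z_n\mid y_{n+1}-y_n\rangle-\mu\big(\|y_{n+1}\|^2-\|y_n\|^2\big)\\&+2\theta_n\|x_{n+1}-\overline x_n\|+\varepsilon_n.\end{aligned}$$

On the other hand, by (17),

$$V_n(y_{n+1})-V_n(y_n)=-2\langle\widetilde x_n\mid y_{n+1}-y_n\rangle+\mu\big(\|y_{n+1}\|^2-\|y_n\|^2\big).$$

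Adding these two relations yields

$$\begin{aligned}V_{n+1}(y_{n+1})-V_n(y_n)\le{}&2\langle y_{n+1}-y_n\mid\mu x_n-\widetilde x_n\rangle\\&+2\theta_n\big(\mu\|z_n-x_n\|+\|x_{n+1}-\overline x_n\|\big)+\varepsilon_n.\end{aligned}$$

Sum over $l\le n<N$. In view of (23), the first term on the right contributes at most $CR\Lambda\sqrt{W(h')}$ by Lemma 2.3(ii), and so does the second by Cauchy–Schwarz. Since $V_N(y_N)\ge\|x_N-y_N\|^2$, (22) follows. ∎

Together, these estimates show that a late iterate with a small residual is followed only by iterates with small residuals.

**Lemma 3.5.** *For every $\eta>0$, there exists $n_0\in\mathbb N$ such that, for all $\tau>0$ and $N\ge m\ge n_0$,*

$$\|x_m-J_\tau x_m\|\le\eta\quad\Rightarrow\quad\|x_N-J_\tau x_N\|\le3\sqrt\mu\,\eta.$$

*Proof.* By Lemmas 3.2 and 3.3, we can choose $n_0$ such that, for every $l\ge n_0$,

$$2V_l(x_l)+\sum_{n\ge l}\varepsilon_n+\frac{CR\Lambda}{\eta^2}\Big(\sum_{n\ge l}\sum_{k\ge1}a_k\zeta_{n,k}^2\Big)^{1/2}\le2\mu\eta^2,\tag{24}$$

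where $C$ is the constant in (22).

Let $l$ be the largest index in $[m,N]$ such that $\|x_l-J_\tau x_l\|\le\eta$. If a window $I_{n,k}$ contains some $j\in[l,N[$, then $n\ge l$ and $\|x_{j+1}-J_\tau x_{j+1}\|>\eta$. Hence (21) implies that

$$W\big(\tau^{-1}h1_{[l,N[}\big)\le\eta^{-4}\sum_{n\ge l}\sum_{k\ge1}a_k\zeta_{n,k}^2.$$

Let $w$ be the trajectory issued from $J_\tau x_l$. Then $\|w(0)\|\le R$, $\|M^0w(t)\|\le\min\{\eta,R\}/\tau$ for every $t\ge0$, and

$$V_l(w(0))\le2V_l(x_l)+2\mu\eta^2.$$

By (22) and (24), the point $y=w(t_N-t_l)$ satisfies $\|x_N-y\|\le2\sqrt\mu\,\eta$. Finally,

$$\|x_N-J_\tau x_N\|\le\|x_N-y\|+\|y-J_\tau y\|\le2\sqrt\mu\,\eta+\eta.\qquad∎$$

We can now prove the dichotomy.

**Theorem 3.6.** *Suppose that $A$ is tapered and that Condition 3.1 holds. Then:*

(i) *If $W(h)=+\infty$, then $x_n-J_1x_n\to0$ and $(x_n)_{n\ge0}$ converges weakly to a point in $S$. The convergence is strong if the bounded subsets of $\operatorname{dom}M$ are relatively compact.*

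(ii) *If $W(h)<+\infty$, then, for every $\eta>0$, there exist $l\in\mathbb N$ and a trajectory $w$ such that $\sup_{n\ge l}\|x_n-w(t_n-t_l)\|\le\eta$.*

*Proof.* (i): Taking $\tau=1$ and $j=n$ in (21), we get

$$\sum_{n\ge0}\Big(\sum_{k\ge1}a_k\min\{1,h(I_{n,k})\}^2\Big)\|x_{n+1}-J_1x_{n+1}\|^4<+\infty.$$

The numbers in parentheses lie in $[0,1]$ and have an infinite sum. Hence $\underline{\lim}\,\|x_n-J_1x_n\|=0$, and Lemma 3.5 gives $x_n-J_1x_n\to0$. Since $\mathrm{Id}-J_1$ is demiclosed, every weak cluster point of $(x_n)_{n\ge0}$ lies in $S$. As the distance from $x_n$ to each point of $S$ converges, Opial's lemma [1, Lem. 2.47] yields $x_n\rightharpoonup y\in S$. Under the compactness assumption, the bounded sequence $(J_1x_n)_{n\ge0}$ is relatively compact, so $J_1x_n\to y$ and $x_n\to y$.

(ii): Let $\eta'>0$, and let $n_0$ be given by Lemma 3.5 for $\eta'$. Choose $m\ge n_0$ such that $\|x_m-z_m\|\le\eta'/2$, and then $\tau>0$ such that $\tau\|M^0z_m\|\le\eta'/2$. Then $\|x_m-J_\tau x_m\|\le\eta'$, and therefore

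$$(\forall l\ge m)\quad\|x_l-J_\tau x_l\|\le3\sqrt\mu\,\eta'.$$

Let $w_l$ be the trajectory issued from $J_\tau x_l$. For $l\ge m$, Lemma 3.4 gives

$$\begin{aligned}\sup_{n\ge l}\|x_n-w_l(t_n-t_l)\|^2\le{}&18\mu^2\eta'^2+2V_l(x_l)+\sum_{n\ge l}\varepsilon_n\\&+CR\Lambda\sqrt{W\big(\tau^{-1}h1_{[l,+\infty[}\big)}.\end{aligned}$$

The last three terms tend to $0$ as $l\to+\infty$. For the last one, this follows by dominated convergence from $W(h/\tau)<+\infty$. It remains to take $\eta'=\eta/(5\mu)$ and $l$ large. ∎

When the flow itself converges, nonsummable steps are enough.

**Corollary 3.7.** *Suppose that $A$ is tapered, that Condition 3.1 holds, and that $\sum_{n\ge0}h_n=+\infty$. If every trajectory converges weakly to a point in $S$, then so does $(x_n)_{n\ge0}$.*

*Proof.* By Theorem 3.6(i), we may assume that $W(h)<+\infty$. Since $t_n\to+\infty$, Theorem 3.6(ii) and the weak lower semicontinuity of the norm place every weak cluster point of $(x_n)_{n\ge0}$ within $\eta$ of $S$, for every $\eta>0$. As $S$ is closed, Lemma 3.2 and Opial's lemma apply. ∎

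By a theorem of Bruck [4], the assumption on the trajectories holds when $M$ is the subdifferential of a proper lower semicontinuous convex function that has a minimizer.

## 4. APPLICATIONS

### 4.1. Mean proximal iterations

We first answer the question raised in the Introduction.

**Theorem 4.1.** *Suppose that $A$ is tapered and that (4) holds. Let $(\gamma_n)_{n\ge0}$ be any sequence in $]0,+\infty[$, and let $(x_n)_{n\ge0}$ be generated by (3).*

(i) *If $W(\gamma)=+\infty$, then, for every maximal monotone operator $M$ that has a zero, $(x_n)_{n\ge0}$ converges weakly to a zero of $M$.*

(ii) *If $W(\gamma)<+\infty$, take $\mathcal H=\mathbb C$, $M\colon x\mapsto\mathrm i\omega x$, $x_0=1$, and $e_n\equiv0$. Then $\inf_{n\ge0}|x_n|\to1$ as $\omega\downarrow0$. In particular, for small $\omega>0$, $(x_n)_{n\ge0}$ does not converge to the only zero of $M$.*

*Proof.* We check Condition 3.1 with $z_n=J_{\gamma_n}\overline x_n$ and $h_n=\lambda_n\gamma_n$. Set $x'_{n+1}=\overline x_n+\lambda_n(z_n-\overline x_n)$. Since $(\overline x_n-z_n)/\gamma_n\in Mz_n$, we have, whenever $v\in My$,

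$$\begin{aligned}\|x'_{n+1}-y\|^2&=\|\overline x_n-y\|^2-2\lambda_n\langle z_n-y\mid\overline x_n-z_n\rangle-\lambda_n(2-\lambda_n)\|z_n-\overline x_n\|^2\\&\le\|\overline x_n-y\|^2-2h_n\langle z_n-y\mid v\rangle-\delta^2\|z_n-\overline x_n\|^2.\end{aligned}\tag{25}$$

For $y\in S$, this gives $\|x_{n+1}-y\|\le\|\overline x_n-y\|+2\|e_n\|$, so that $(x_n)_{n\ge0}$ is bounded by Lemma 2.2. Hence, for $y$ in a given bounded set, replacing $x'_{n+1}$ by $x_{n+1}$ in (25) costs at most $\varepsilon_n=O(\|e_n\|)$. This proves (16). Moreover, for $y\in S$, (18) and (25) yield

$$\sum_{n\ge0}\big(\sigma_n^2+\delta^2\|z_n-\overline x_n\|^2\big)\le\mu\|x_0-y\|^2+\sum_{n\ge0}\varepsilon_n.\tag{26}$$

Since $\|x_{n+1}-\overline x_n\|\le2\|z_n-\overline x_n\|+2\|e_n\|$, (15) follows. Finally, $\delta\gamma_n\le h_n\le2\gamma_n$, so $W(h)$ is finite if and only if $W(\gamma)$ is.

(i): Apply Theorem 3.6(i).

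(ii): Here we can take $R=1$ and $\varepsilon_n\equiv0$. By (19) and (26), $\Lambda^2\le5\mu/\delta^2$ for every $\omega$. Apply Lemma 3.4 with $l=0$, $\tau=1/\omega$, and $w(t)=\exp(-\mathrm i\omega t)$. Since $V_0(w(0))=0$,

$$\sup_{n\ge0}|x_n-\exp(-\mathrm i\omega t_n)|^2\le C\delta^{-1}\sqrt{W(\omega h)}.$$

The right-hand side tends to $0$ with $\omega$ by dominated convergence. ∎

The proof shows that Theorem 3.6(ii) and Corollary 3.7 also apply to (3). The next example shows that the requirement $q>2$ cannot be replaced by $q=2$, even when $A$ is concentrating. The obstruction is a resonance: a window that spans a complete turn of a rotation has equal endpoints and dissipates nothing.

**Example 4.2.** *Let $a_k=c\,k^{-2}\log^{-2}(k+1)$, where $c$ is a normalizing constant, and let $M\colon x\mapsto\mathrm ix$ on $\mathbb C$. Then $k^2a_k$ decreases and $A$ is concentrating. Yet there exist steps with $W(\gamma)=+\infty$ and summable errors for which (3), with $\lambda_n\equiv1$, generates a divergent sequence.*

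*Proof.* Since $\mu<+\infty$, Lemma 2.2 applies. Set $\theta_j=2\pi2^{-j}$. For these weights,

$$b_d=O\big(d^{-1}\log^{-2}(d+1)\big)\quad\text{and}\quad\psi(\theta_j)=O(\theta_jj^{-2}).$$

Fix a large $j_0$. For $j\ge j_0$ and $1\le r\le2^j$, set $x_{8^j+r}=\exp(-\mathrm ir\theta_j)$, and call these indices the $j$th turn. Set $x_n=1$ at all other indices. This sequence diverges.

Let $x'_n$ be obtained from $\overline x_n$ by replacing by $1$ every iterate whose index lies in a turn that does not contain $n+1$. An iterate at distance $d$ from the end of the $j$th turn differs from $1$ by at most $d\theta_j$. Its total weight in the means where it is replaced is $b_d$. Hence

$$\sum_{n\ge0}|\overline x_n-x'_n|\le\sum_{j\ge j_0}\theta_j\sum_{d<2^j}d\,b_d=\sum_{j\ge j_0}O(j^{-2})<+\infty.$$

If $n+1$ lies in no turn, then $x'_n=x_{n+1}=1$, and we set $\gamma_n=2^{-n}$. If $n+1=8^j+r$, then

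$$x'_n/x_{n+1}=\sum_{k\ge1}a_k\exp\big(\mathrm i\min\{k,r\}\theta_j\big),$$

and we let $\gamma_n$ be the imaginary part of this number. Its real part differs from $1$ by at most $2\psi(\theta_j)$. The terms with $k\le2^{j-1}$ have nonnegative imaginary parts, so that, for $j_0$ large,

$$\gamma_n\ge a_1\sin\theta_j-b_{2^{j-1}}\ge a_1\theta_j/2.$$

Since $\sum_j2^j\psi(\theta_j)<+\infty$, we obtain $\sum_n|\overline x_n-(1+\mathrm i\gamma_n)x_{n+1}|<+\infty$. Thus the errors $e_n=x_{n+1}-J_{\gamma_n}\overline x_n$ are summable.

The $2^j$ steps that produce the $j$th turn add up to at least $\pi a_1$. For $2^{j+1}\le k\le4^j$, at least $k/2$ windows $I_{n,k}$ contain all of them, and these windows satisfy $8^j\le n<8^{j+1}$. Therefore, for some $c',c''>0$,

$$W(\gamma)\ge c'\sum_{j\ge j_0}\ \sum_{k=2^{j+1}}^{4^j}ka_k\ge c''\sum_{j\ge j_0}\frac1j=+\infty.\qquad∎$$

We do not know an exact criterion that covers all concentrating matrices.

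### 4.2. Mean forward–backward iterations

Let $M_1$ and $M_2$ be maximal monotone operators such that $\operatorname{dom}M_2=\mathcal H$ and

$$(\exists\,\beta>0)(\forall x\in\mathcal H)(\forall u\in M_2x)\quad\|u\|\le\beta(1+\|x\|).\tag{27}$$

Then $M=M_1+M_2$ is maximal monotone [1, Coro. 25.5]. Consider the iteration

$$(\forall n\in\mathbb N)\quad x_{n+1}=(\mathrm{Id}+\gamma_nM_1)^{-1}(\overline x_n-\gamma_nu_n),\quad\text{where }u_n\in M_2\overline x_n.\tag{28}$$

When $A$ is the identity matrix, the classical results for such schemes give only ergodic convergence [5, 14]. No more can be expected: if $M_1=0$ and $M_2x=\mathrm ix$, then $|x_{n+1}|\ge|x_n|$ whatever the steps.

**Corollary 4.3.** *Suppose that $A$ is tapered, that (27) holds, and that $M_1+M_2$ has a zero. If $\sum_{n\ge0}\gamma_n^2<+\infty$ and $W(\gamma)=+\infty$, then every sequence generated by (28) converges weakly to a zero of $M_1+M_2$.*

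*Proof.* Take $v=v_1+v_2$, where $v_1\in M_1y$ and $v_2\in M_2y$. The monotonicity of $M_1$, followed by that of $M_2$, gives

$$\begin{aligned}\langle x_{n+1}-y\mid\gamma_n^{-1}(\overline x_n-x_{n+1})-v\rangle&\ge\langle x_{n+1}-y\mid u_n-v_2\rangle\\&\ge\langle x_{n+1}-\overline x_n\mid u_n-v_2\rangle.\end{aligned}$$

Consequently,

$$\begin{aligned}\|x_{n+1}-y\|^2\le{}&\|\overline x_n-y\|^2-2\gamma_n\langle x_{n+1}-y\mid v\rangle\\&-\tfrac12\|x_{n+1}-\overline x_n\|^2+2\gamma_n^2\|u_n-v_2\|^2.\end{aligned}\tag{29}$$

First take $y\in S$ and $v=0$. By (27) and (29), $\xi_n=1+\max_{j\le n}\|x_j-y\|^2$ satisfies $\xi_{n+1}\le(1+c\gamma_n^2)\xi_n$ for some $c>0$. Thus $(x_n)_{n\ge0}$ and $(u_n)_{n\ge0}$ are bounded. It then follows from (27) and (29) that (16) holds with $z_n=x_{n+1}$, $h_n=\gamma_n$, and $\varepsilon_n=O(\gamma_n^2)$. Summing (29) for $y\in S$ by means of (18) gives (15). We conclude by Theorem 3.6(i). ∎

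By Example 2.5, the two conditions on the steps are compatible exactly when $\sum k^2a_k=+\infty$.

**Example 4.4** (variational inequalities). *Let $M_2$ be as in (27), and let $K$ be a nonempty closed convex set with projector $P_K$ and normal cone operator $N_K$. Suppose that $0\in M_2x+N_Kx$ has a solution. Take $a_k$ proportional to $k^{-5/2}$. By Example 2.6 and Corollary 4.3, the iterates*

$$x_{n+1}=P_K\big(\overline x_n-(n+1)^{-2/3}u_n\big),\quad\text{where }u_n\in M_2\overline x_n,$$

*converge weakly to a solution.*

This method stores all the past iterates. In return, it needs one evaluation of $M_2$ and one projection per iteration, uses no constant of the problem, and allows $M_2$ to be set-valued.

## REFERENCES

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Cham: Springer, 2017.

[2] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert.* Amsterdam: North-Holland, 1973.

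[3] H. Brézis and P. L. Lions, Produits infinis de résolvantes, *Israel J. Math.* **29** (1978), 329–345.

[4] R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.* **18** (1975), 15–26.

[5] R. E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.* **61** (1977), 159–164.

[6] P. L. Combettes and L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: From Mann's mean value algorithm to inertial methods, *SIAM J. Optim.* **27** (2017), 2356–2380.

[7] P. L. Combettes and J. I. Madariaga, Almost supermartingale extensions of Olivier's theorem, arXiv:2607.02489, 2026.

[8] P. L. Combettes and T. Pennanen, Generalized Mann iterates for constructing fixed points in Hilbert spaces, *J. Math. Anal. Appl.* **275** (2002), 521–536.

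[9] N. Dungey, Subordinated discrete semigroups of operators, *Trans. Amer. Math. Soc.* **363** (2011), 1721–1741.

[10] J. Epperlein and F. Wirth, Moving-average iteration of linear maps, arXiv:2609.21442, 2026.

[11] P. Erdős, W. Feller, and H. Pollard, A property of power series with positive coefficients, *Bull. Amer. Math. Soc.* **55** (1949), 201–204.

[12] W. R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[13] P. Mironescu and J. Van Schaftingen, Lifting in compact covering spaces for fractional Sobolev mappings, *Anal. PDE* **14** (2021), 1851–1871.

[14] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.* **72** (1979), 383–390.

[15] J. Peypouquet and S. Sorin, Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time, *J. Convex Anal.* **17** (2010), 1113–1163.

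[16] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* **14** (1976), 877–898.

[17] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* **67** (1936), 251–282.
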